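# A sharp tail threshold for the untruncated BEAR two-sample test

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian embedded autoregressive (BEAR) models come with a two-sample test that scales to entire sequencing experiments. The test is known to be consistent when the Markov lag is capped at a fixed value. We study what happens without the cap, for two samples of $N$ sequences each.

Take an alphabet of $A\ge4$ letters, the default Jeffreys prior on transitions, and a lag prior with $\log(1/\pi(L))=o(A^L)$, such as a geometric or Poisson prior. We prove that the Bayes factor is consistent under the null for every distribution whose length tail is bounded by a positive nonincreasing function $G$ if and only if $G(M)\le\exp(-cA^M)$ for some $c>0$ and all large $M$. For $G(M)=e^{-tM}$, the log Bayes factor for the false hypothesis can reach order $N^{\log A/(t+\log A)}$ along a subsequence, and no larger order is possible.

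A different prior does not restore consistency. For $A\ge3$, every lag prior with full support, and all Dirichlet parameters bounded away from zero and infinity, the test fails at some distribution whose length has all exponential moments. Maximizing the Jeffreys Bayes factor over the lag fails even for independent uniform nucleotides with a small stopping probability. Finally, for these same priors, comparing the lag-averaged log Bayes factor with $N/\log N$ gives a test that is consistent for all subexponential distributions.

## 1 Introduction

Many sequencing experiments are run to find out whether something has changed: a microbiome after treatment, a tumor after relapse, or a simulator's output relative to real reads. Amin, Weinstein and Marks [1] proposed answering such questions at nucleotide resolution with a Bayes factor built from BEAR models. These are Bayesian Markov models with a prior over all lags, so the test can in principle detect any difference between two sequence distributions.

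The available guarantee is narrower. The density estimation theorem of [1] allows unbounded lags when sequence length is *subexponential*, meaning that $\mathbb Ee^{t|X|}<\infty$ for some $t>0$. The testing theorem instead truncates the lag, for reasons of tractability. The same article recommends maximizing the Bayes factor over the lag to gain power, and notes that this step has no consistency proof. It is natural to expect that subexponential lengths would close both gaps.

In this article we show that they close neither, and we find the tail condition that does. Section 2 reviews the test. Section 3 gives an exact threshold, which is *doubly* exponential, and the exact worst-case order of the false evidence under exponential tails. Section 4 shows that the failure persists under every lag prior with full support. Section 5 shows that the maximized test fails on the simplest model of random DNA. Proofs are in Sections B–F.

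Throughout, the data are independent finite strings and the limit is in the number of strings. Each counterexample is a single distribution that does not change with the sample size.

## 2 The BEAR two-sample test

Let $\mathcal B$ be an alphabet of $A\ge2$ letters. Each sequence ends with a stop symbol $\dashv$, which is counted in its length $|X|$. At lag $L$, the *context* of a position is the word formed by the preceding $L$ symbols, padded on the left with $\emptyset$. Each context $k$ has a transition vector with an independent $\operatorname{Dirichlet}(\alpha_{k,b})_b$ prior, where $b$ ranges over the letters and the stop symbol.

Write $m_L$ for the marginal likelihood at lag $L$, and $m=\sum_{L\ge1}\pi(L)m_L$. For independent i.i.d. samples $\mathbf X,\mathbf X'$ of size $N$, define

$$
\mathrm{BF}=\frac{m(\mathbf X)m(\mathbf X')}{m(\mathbf X,\mathbf X')},\qquad
\mathrm{BF}_L=\frac{m_L(\mathbf X)m_L(\mathbf X')}{m_L(\mathbf X,\mathbf X')},\qquad
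\mathrm{BF}_{\max}=\sup_L\mathrm{BF}_L .
$$

Large values favor a difference between the samples. We call a Bayes factor *null consistent at $p$* if it tends to zero in probability when both samples come from $p$. Proposition 22 of [1] shows that $\mathrm{BF}_L$ is null consistent for fixed $L$ if $\mathbb E|X|^2<\infty$. Remark 4 there treats truncated priors $\pi$.

We always assume the first condition below, and sometimes the second.

**Condition 1.** *We have $\pi(L)>0$ for all $L$. The parameters $\alpha_{k,b}$ are fixed and lie in one interval $[\alpha_-,\alpha_+]\subset(0,\infty)$ for all lags.*

This covers any fixed embedded autoregressive model whose transition probabilities are bounded below.

**Condition 2.** *We have $A\ge4$ and $\alpha_{k,b}=1/2$ for all $k,b$.*

This is the Jeffreys, or vanilla, prior used in the two-sample experiments of [1].

**Toy example** Under Condition 2 with $A=4$, suppose a context occurs exactly once in each sample. It multiplies $\mathrm{BF}_L$ by $7/15$ if the two following letters agree, and by $7/5$ otherwise. If these letters are independent and uniform, its expected contribution to $\log\mathrm{BF}_L$ is

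$$
\tfrac14\log\tfrac7{15}+\tfrac34\log\tfrac75\approx0.062>0 .
$$

A chance kmer match therefore counts, on average, against a true null. At a fixed lag, every possible context eventually becomes common and the effect disappears. With unbounded lags there can be a fresh supply of rare contexts. The main difficulty is that $\mathrm{BF}$ weights lags by their marginal likelihood, separately for each of the three datasets, and so may avoid the lags where this happens.

**Related Work** Two-sample Bayes factors of this form appear in Borgwardt and Ghahramani [5] and Holmes et al. [9]. The latter prove consistency for truncated Pólya trees and give numerical evidence for the untruncated version. The analysis in [1], which is the closest to ours, follows their approach. The advice to maximize a Bayes factor over hyperparameters comes from Berger and Guglielmi [4]. Kernels that distinguish all sequence distributions are given in [2], so our lower bounds concern the Bayes factor rather than the testing problem itself.

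Two earlier counterexamples inform ours. Csiszár and Shields [7] showed that Bayesian order selection with the Krichevsky–Trofimov mixture [10] is inconsistent on one long uniform i.i.d. sequence, because of sparsely observed contexts. Freedman and Diaconis [8] showed that mixtures of consistent priors on a countable set can be inconsistent. Building a distribution on widely separated scales is a standard device in that literature. Neither work concerns two-sample tests.

## 3 Averaging over lags

For nonincreasing $G:\{1,2,\dots\}\to(0,1]$, let $\mathcal P(G)$ be the set of distributions with $p(|X|>M)\le G(M)$ for all $M\ge1$. Define

$$
s(t)=\frac{\log A}{t+\log A}.
$$

We first bound the amount of false evidence.

**Summary of Theorem 7 and Corollaries 8–9** *Assume Condition 1 and the null hypothesis. If $p(|X|>M)=O(e^{-tM})$, the positive parts of $\log\mathrm{BF}$ and $\log\mathrm{BF}_{\max}$ are $O_P(N^{s(t)})$. If $p(|X|>M)\le\exp(-cA^M)$ for some $c>0$ and all large $M$, both Bayes factors are null consistent. Separately, rejecting when $\log\mathrm{BF}>N/\log N$ is consistent under both hypotheses for all subexponential distributions.*

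Proofs are in Section C. Our main result is that neither the exponent nor the tail condition can be improved.

**Summary of Theorem 12** *Assume also Condition 2 and $\log(1/\pi(L))=o(A^L)$. Each of $\mathrm{BF}$ and $\mathrm{BF}_{\max}$ is null consistent throughout $\mathcal P(G)$ if and only if*

$$
\liminf_{M\to\infty}A^{-M}\log\frac1{G(M)}>0. \tag{1}
$$

*For $G(M)=e^{-tM}$, there are $p\in\mathcal P(G)$ and $c>0$ such that $\log\mathrm{BF}\ge cN^{s(t)}$ with probability tending to one along a subsequence of sample sizes.*

A proof is in Section D. For DNA, (1) requires tails of size $\exp(-c4^M)$, which excludes every Markov model of unbounded length. Moreover, $s(t)\to1$ as $t\to0$. For long sequences, the false evidence can thus be almost linear in $N$.

The construction has three components. One supplies chance kmer matches at a chosen lag. A second makes all larger lags costly, and a third makes all smaller lags costly. The second component also supplies evidence *for* the null, so its weight must be balanced against that of the first.

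## 4 Arbitrary lag priors

One might try to suppress large lags with a thinner prior. For instance, Section H.3.3 of [1] suggests $\log(1/\pi(L))$ of order $A^{(1+c)L}$, which Theorem 12 does not cover.

**Summary of Theorem 13** *Let $A\ge3$. For every prior satisfying Condition 1, there is a distribution with $\mathbb Ee^{t|X|}<\infty$ for all $t$ at which, under the null, $\mathrm{BF}\to\infty$ in probability along a subsequence.*

A proof is in Section E. Here the mechanism is tandem repetition. Each rare sequence carries many copies of its own tag, separated by long spacers. A Markov model that cannot see across a spacer treats these copies as independent observations. It then takes the different tags in the two samples as strong evidence of different populations.

## 5 Maximizing over lags

The preceding examples are specially constructed and fail along a subsequence. Maximizing over the lag fails at all large sample sizes for a familiar distribution.

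**Summary of Theorem 14** *Assume Condition 2. Draw symbols independently, stopping with probability $\eta$ and otherwise choosing a uniform letter. For every sufficiently small $\eta>0$, under the null, $\log\mathrm{BF}_{\max}$ is positive and of exact order $N^{s(t)}$ in probability, where $t=-\log(1-\eta)$.*

A proof is in Section F. This distribution belongs to the model at every lag, and every fixed-lag test is null consistent at it. It nonetheless attains the largest order of false evidence that its length tail permits.

## 6 Discussion

The truncation in the two-sample theorem of [1] cannot be replaced by a subexponential length assumption. The untruncated statistic remains useful, but its critical value must grow with the sample size or be calibrated, for example by permutation. Our results do not contradict the experiments in [1], which included split-sample controls. They explain why such controls matter.

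We have treated equal sample sizes and fixed Dirichlet parameters. For lag priors thinner than those in Theorem 12, we prove inconsistency but do not locate the exact tail threshold.

## A Overview of supplemental material

Section B collects estimates for Dirichlet marginal likelihoods. Section C proves the upper bounds. Sections D, E and F give the three counterexamples.

## B Theory introduction

### B.1 Notation

Put $K=A+1$ and $\lambda(L)=\log(1/\pi(L))$. Positive constants $c,C$ may change between lines. We abbreviate "with probability tending to one" by w.h.p. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. For a dataset $\mathbf Y$, $p(\mathbf Y)$ is the product of the probabilities of its sequences.

At lag $L$, the context of a position $i\le L$ contains $\emptyset$ and determines the whole preceding prefix. We call it a *start context*. All other contexts are *interior*.

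For a count vector $n=(n_b)_b$ with total $|n|$, define

$$
D_\alpha(n)=\mathbb E_{v\sim\operatorname{Dirichlet}(\alpha)}\prod_bv_b^{n_b},
\qquad
\hat D(n)=\max_v\prod_bv_b^{n_b}=\prod_b\Big(\frac{n_b}{|n|}\Big)^{n_b}.
$$

Both equal one at $n=0$. If $n_k$ counts the symbols following context $k$, then $m_L=\prod_kD_{\alpha_k}(n_k)$. The maximized likelihood is $\hat m_L=\prod_k\hat D(n_k)$. From the definitions,

$$
\hat D(n+n')\le\hat D(n)\hat D(n'),\qquad m_L\le\hat m_L\le\hat m_{L+1}. \tag{2}
$$

### B.2 Marginal likelihood estimates

The first two lemmas are standard. We include proofs to cover counts on the boundary of the simplex.

**Lemma 3.** *There are $c,C>0$, depending only on $A,\alpha_-,\alpha_+$, such that for all $n$,*

$$
c\log(1+|n|)\le\log\frac{\hat D(n)}{D_\alpha(n)}\le C\log(1+|n|).
$$

*Proof.* Assume $n\ne0$, and put $\hat v=n/|n|$ and $\delta=1/(1+|n|)$. Consider the vectors $(1-\delta)\hat v+\delta z$, where $z$ is a probability vector with all $z_b\ge1/(2K)$. Their likelihood is at least $\hat D(n)/e$. They occupy volume $c\delta^A$, and the prior density on them is at least $c\delta^{K\alpha_+}$. This proves the upper bound.

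For the lower bound, fix a symbol $b$. Pinsker's inequality gives

$$
D_\alpha(n)/\hat D(n)\le\mathbb E\exp\{-2|n|(v_b-\hat v_b)^2\}.
$$

The Beta law of $v_b$ gives mass at most $Cx^{\alpha_-\wedge1}$ to any interval of length $x$. Splitting at $|v_b-\hat v_b|=|n|^{-1/4}$ bounds the ratio by $C|n|^{-c}$. This proves the claim for large $|n|$. For each of the finitely many remaining $n\neq0$, the ratio is continuous in $\alpha$ and less than one. □

**Lemma 4.** *If $\mathbb E_p|X|<\infty$, then for fixed $L$,*

$$
N^{-1}\log\frac{p(\mathbf X)}{m_L(\mathbf X)}\to\Delta_L\quad\text{a.s.}
$$

*Here $\Delta_L\ge0$, with equality only if $p$ is Markov of lag $L$, and $\Delta_L\to0$ as $L\to\infty$.*

*Proof.* The entropy of $p$ is at most $\mathbb E|X|\log K$. By Lemma 3, $\log(\hat m_L/m_L)=o(N)$ a.s. The strong law for the finitely many transition counts gives the limit $\Delta_L=\min_v\mathrm{KL}(p\|p_v)$, where $p_v$ has lag-$L$ transitions $v$.

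As in [1, Lemma 3], let $v$ follow $p$ at start contexts and be uniform elsewhere. Then $p_v(x)\ge p(x)K^{-(|x|-L)_+}$, so $\Delta_L\le\mathbb E(|X|-L)_+\log K\to0$. □

Next consider a context with true transition vector $v$. Its *cost* is

$$
\log\frac{\prod_bv_b^{n_b}}{D_\alpha(n)}=\log\frac{\hat D(n)}{D_\alpha(n)}-\gamma,
\qquad
\gamma=\log\frac{\hat D(n)}{\prod_bv_b^{n_b}}. \tag{3}
$$

The term $\gamma$ lies between zero and Pearson's chi-squared statistic. Thus, for multinomial counts with any total, $\mathbb E\gamma\le A$. If $v$ is uniform on $\mathcal B$, the fourth central moments of the binomial also give $\mathbb E\gamma^2\le C$. If $v$ is a point mass, then $\gamma=0$.

Under Condition 2, write $D=D_\alpha$. Let $r_v(x)$ be the expected cost when the $n_b$ are independent $\operatorname{Poisson}(xv_b)$. Write $r$ when $v$ is uniform on $\mathcal B$, and $r_\dashv$ when $v$ is the point mass at the stop symbol.

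**Lemma 5.** *Under Condition 2, $r_v$ is nondecreasing and $0\le r_v(x)\le C\log(1+x)$, uniformly in $v$. Moreover,*

$$
r(x)=ax+\tfrac12\kappa x^2+O(x^3)\quad(x\to0),\qquad
r(x)=\tfrac A2\log x+O(1)\quad(x\to\infty),
$$

*where $a=\log(K/A)$ and $\kappa=\log\frac{A+3}{A+1}-\frac{\log3}A>0$. For some $c_0>0$, we have $r(x)\ge c_0\log(1+x)$ for all $x\geq0$.*

*Proof.* Let $a_j$ be the KL divergence from the law of $j$ independent draws from $v$ to the Dirichlet mixture law of $j$ draws. Then $r_v(x)=\sum_je^{-x}x^ja_j/j!$. The $a_j$ are nonnegative and nondecreasing, and Lemma 3 gives $a_j\le C\log(1+j)$. Together with Jensen's inequality, this proves the first sentence.

For uniform letters, $a_1=a$. The predictive probability of the second letter is $3/(A+3)$ if it repeats the first, and $1/(A+3)$ otherwise. Hence $a_2-2a_1=\kappa$, which gives the expansion at zero. For $A\ge4$,

$$
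\kappa\ge\frac2{A+3}-\frac{\log3}{A}>0.
$$

Stirling's formula gives $\log(\hat D(n)/D(n))=\frac A2\log(1+|n|)+O(1)$ uniformly in $n$, as in [10]. Also, $\mathbb E\log(1+|n|)=\log(1+x)+O(1)$. Equation (3) now gives the expansion at infinity. The last claim follows from the two expansions, since $r$ is continuous and positive on $(0,\infty)$. □

## C Upper bounds on false evidence

Counts within one sequence are dependent. The next lemma controls this dependence through a second moment.

**Lemma 6.** *Let $n,n'$ be independent sums of $N$ independent copies of a nonnegative integer variable $Z$. Put $\nu=NP(Z>0)$ and $\sigma^2=N\mathbb EZ^2$. Then*

$$
P(n>0)+\mathbb E\frac{(n-n')^2}{1+n'}\le\frac{C\sigma^2}{1+\nu}.
$$

*Proof.* The first term is at most $1\wedge\nu$, and $\nu\le\sigma^2$. Since $\mathbb E(n-n')^2\le2\sigma^2$, the event $n'\ge\nu/2$ contributes at most $4\sigma^2/(1+\nu)$ to the second term.

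The complementary event is independent of $n$, and has probability at most $e^{-\nu/8}$ by the binomial Chernoff bound. On it, $(n-n')^2\le n^2+\nu^2$. Cauchy–Schwarz gives $\mathbb En^2\le\sigma^2(1+\nu)$. Its contribution is therefore at most $2\sigma^2(1+\nu)e^{-\nu/8}\le C\sigma^2/(1+\nu)$. □

**Theorem 7.** *Assume Condition 1, and draw both samples from $p$. There is a random variable $W\ge0$ such that*

$$
\max(\mathrm{BF},\mathrm{BF}_{\max})\le2e^WN^{-c},\qquad
\mathbb EW\le C\inf_{\ell\ge1}\big\{A^\ell+N\,\mathbb E(|X|-\ell)_+^3\big\}.
$$

*The infimum is over integers, and $c,C$ depend only on $A,\alpha_-,\alpha_+$.*

*Proof.* Let $W$ be the larger of

$$
\sup_L\log\frac{\hat m_L(\mathbf X)m_L(\mathbf X')}{m_L(\mathbf X,\mathbf X')}
$$

and the same expression with the samples exchanged. It is nonnegative, because a posterior predictive probability cannot exceed the maximized likelihood.

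Put $\rho_L(\mathbf X)=\log(\hat m_L(\mathbf X)/m_L(\mathbf X))$. For $L\le L'$, (2) gives

$$
m_L(\mathbf X)m_{L'}(\mathbf X')\le e^{W-\rho_L(\mathbf X)}m_{L'}(\mathbf X,\mathbf X'). \tag{4}
$$

The context of the first position has count $N$, so Lemma 3 gives $\rho_L\ge c\log N$. Taking $L=L'$ bounds $\mathrm{BF}_{\max}$. Summing (4) and its symmetric version against $\pi(L)\pi(L')$ bounds $\mathrm{BF}$.

It remains to bound $\mathbb EW$. Consider a context with count vectors $n\ne0$ and $n'$, and put $y=\alpha+n'$. Its contribution is $\log\hat D(n)-\log D_y(n)$. Jensen's inequality and the digamma bounds $\log x-1/x\le\psi(x)\le\log x$ show that this is at most

$$
\sum_bn_b\log\frac{n_b}{y_b}-|n|\log\frac{|n|}{|y|}+\sum_b\frac{n_b}{y_b}
\;\le\;\sum_b\frac{(n_b-y_b)^2+n_b}{y_b}.
$$

The last step uses $1-1/x\le\log x\le x-1$. A context with $n=0$ contributes zero. In all cases, the contribution is therefore at most

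$$
C\sum_b\Big\{\mathbb 1(n_b>0)+\frac{(n_b-n_b')^2}{1+n_b'}\Big\}. \tag{5}
$$

Let $Z_{k,b}$ count the transition $(k,b)$ in one sequence, and define $\nu_{k,b},\sigma^2_{k,b}$ as in Lemma 6. The mean of (5) is at most $C\sum_b\sigma_{k,b}^2/(1+\nu_{k,b})$. Fix $\ell$.

*Start contexts.* Here (5) depends only on the corresponding prefix, so one sum over all prefixes covers every lag. Since $Z_{k,b}\le1$, the mean of this sum is at most

$$
C\sum_{i\ge1}\min\{KA^{i-1},\,Np(|X|\ge i)\}\le C\{A^\ell+N\mathbb E(|X|-\ell)_+\}.
$$

*Interior contexts.* We bound the supremum over lags by the sum over lags. At lag $L$, the interior counts in one sequence add up to $T_L=(|X|-L)_+$. For any $R\ge0$,

$$
\sigma_{k,b}^2\le R^2\nu_{k,b}+N\mathbb E[Z_{k,b}^2;T_L>R].
$$

Consequently,

$$
\sum_{k,b}\frac{\sigma_{k,b}^2}{1+\nu_{k,b}}\le KA^LR^2+N\mathbb E[T_L^2;T_L>R].
$$

Choose $R=2(\ell-L)_+$. The first terms sum over $L$ to at most $CA^\ell$.

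For the second terms, put $z=(|X|-\ell)_+$. Among $L\le\ell$, the event $T_L>R$ holds for at most $z$ lags, and then $T_L\le2z$. The lags $L>\ell$ have $\sum T_L^2\le z^3$. The second terms thus sum to at most $5N\mathbb Ez^3$. □

**Corollary 8.** *Assume Condition 1. If $p(|X|>M)\le\exp(-\zeta A^M)$ for some $\zeta>0$ and all large $M$, then $\mathrm{BF}$ and $\mathrm{BF}_{\max}$ are null consistent at $p$.*

*Proof.* If $p$ has finite support, then $\mathbb EW=O(1)$ and Theorem 7 suffices.

Otherwise, take the least $\ell$ with $\zeta A^\ell\ge\log N$. For large $N$,

$$
\mathbb E(|X|-\ell)_+^3\le\sum_{j\ge0}(j+1)^3N^{-A^j}=O(1/N).
$$

Hence $\mathbb EW\le C_p\log N$.

The distribution $p$ is not Markov of any lag. If it were, some sequence of positive probability would repeat a context. Repeating the intervening loop would give an exponential lower bound on the length tail.

Fix $L_1$. By Lemma 4, w.h.p. the lags $L\ge L_1$ supply at least half of $m(\mathbf X)$, and likewise for $\mathbf X'$. Choose $x$ with $|x|\ge L_1$ and $p(x)>0$. W.h.p., its first $L_1$ contexts each have count at least $Np(x)/2$ in both samples. Lemma 3 then gives $\rho_L\ge cL_1\log(Np(x)/2)$ for all $L\ge L_1$. By (4), w.h.p.,

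$$
\max\Big(\mathrm{BF},\sup_{L\ge L_1}\mathrm{BF}_L\Big)\le8e^W(Np(x)/2)^{-cL_1}.
$$

For $cL_1>2$, Markov's inequality shows that the left side exceeds $1/N$ with probability at most $C_p/(cL_1-2)+o(1)$. The finitely many $\mathrm{BF}_L$ with $L<L_1$ tend to zero by [1, Proposition 22]. Since $L_1$ is arbitrary, both claims follow. □

**Corollary 9.** *Assume Condition 1. Under the null, if $p(|X|>M)=O(e^{-tM})$ for some $t>0$, the positive parts of $\log\mathrm{BF}$ and $\log\mathrm{BF}_{\max}$ are $O_P(N^{s(t)})$. For any subexponential $p,p'$, the test that rejects when $\log\mathrm{BF}>N/\log N$ has error probability tending to zero.*

*Proof.* We have $\mathbb E(|X|-\ell)_+^3=O(e^{-t\ell})$. Take $\ell=\lceil\log N/(t+\log A)\rceil$ in Theorem 7. This proves the first claim. Since $s(t)<1$, it also proves the second when $p=p'$.

Suppose $p\ne p'$, and put $\bar p=(p+p')/2$. For $2N$ independent draws from $\bar p$, Markov's inequality gives $P(m/\bar p>N^2)\le N^{-2}$. Exactly $N$ of the draws come from each mixture component with probability at least $1/(2N+1)$. Conditional on that event, the draws are distributed as a permutation of $(\mathbf X,\mathbf X')$. As $m$ is symmetric, w.h.p. $m(\mathbf X,\mathbf X')\le N^2\bar p(\mathbf X,\mathbf X')$.

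Lemma 4 gives $\log m(\mathbf X)\ge\log p(\mathbf X)-o_P(N)$, and similarly for $\mathbf X'$. Therefore

$$
\log\mathrm{BF}\ge N\{\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)\}-o_P(N),
$$

which exceeds $N/\log N$ w.h.p. □

## D The tail threshold

We build the counterexample in stages. Each stage adds a rare component that misleads the test at one sample size and is almost invisible at the earlier ones.

**Lemma 10.** *Let $p_0$ be the point mass at the sequence $\dashv$. Define $p_j=(1-\epsilon_j)p_{j-1}+\epsilon_jq_j$, where $q_j$ is supported on lengths at most $M_j$. Suppose that*

$$
\epsilon_{j+1}\le\min\{\epsilon_j/2,\ 1/(jN_j)\}. \tag{6}
$$

*Then $p_j$ converges to a distribution $p\le p_0+\sum_j\epsilon_jq_j$. The laws of $2N_j$ independent draws from $p$ and from $p_j$ differ by at most $4/j$ in total variation.*

*Proof.* The distance from $p_j$ to any later term is at most $\sum_{i>j}\epsilon_i\le2\epsilon_{j+1}$. This gives convergence and the bound for product laws. The pointwise bound follows from the recursion. □

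### D.1 One stage

**Proposition 11.** *Assume Conditions 1 and 2, and $\lambda(L)=o(A^L)$. There are $c_1,C_1>0$ depending only on $A$, and for all large $M$ a distribution $q_M$ on sequences of length at most $M$, with the following property.*

*Fix a finitely supported $p_0$. Let $(M,N)$ run through any sequence with $M\to\infty$, $N/A^M\to\infty$ and $\log N=o(A^M)$. Draw both samples from*

$$
p=(1-\epsilon)p_0+\epsilon q_M,\qquad\epsilon=C_1A^M/N.
$$

*Then w.h.p. both $\log\mathrm{BF}$ and $\log\mathrm{BF}_{\max}$ are at least $c_1A^M$.*

*Proof.* **Part one: constants.** For $i\in\mathbb Z$, put $r_i(x)=A^ir(x/A^i)$. We first choose $U$ so that

$$
r_i(2U)\ge3.9\,r(U)\quad\text{for all }i\ge1. \tag{7}
$$

To see that this is possible, choose $I\geq1$ with $c_0A^I>2A$. The quantity $A^i\log(1+2U/A^i)$ increases with $i$. So for all $i\ge I$ and large $U$, Lemma 5 gives

$$
r_i(2U)\ge c_0A^I\log(1+2U/A^I)\ge4r(U).
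$$

For each of the finitely many $1\le i<I$, we have $r_i(2U)/r(U)\to A^i\ge4$ as $U\to\infty$.

For a positive integer $g$, put $Q=A^{-g}r(U)$, and define $u>0$ by $\kappa u^2/2=3Q/4$. As $g\to\infty$, $u\to0$. By Lemma 5, we can fix $g$ so that

$$
r(u)\le au+0.8Q,\qquad r(2u)\ge2au+2.9Q,\qquad r(x)\ge ax\quad(0\le x\le2u). \tag{8}
$$

For integers $w\ge2$ and $0\le j\le w$, define the convergent sum

$$
F_j(x)=\sum_{i=-\infty}^{w-1}r_{i\wedge j}(x)+A^jr_\dashv(x/A^j).
$$

Put $\Sigma=2\{F_0(u)+A^{-g}F_0(U)\}$. By (8),

$$
\Sigma\le w(2au+3.6Q)+C',
$$

where $C'$ does not depend on $w$. On the other hand, keeping only the terms $i=1,\dots,w-1$ gives

$$
F_j(2u)+A^{-g}F_j(2U)\ge(w-1)(2au+3.9Q).
$$

For $j=0$, this follows from (8) and $r(2U)\ge r(U)$. For $j\ge1$, it follows from (7) and the last inequality in (8). We can therefore fix $w$ so that

$$
F_j(2u)+A^{-g}F_j(2U)\ge\Sigma+2\qquad(0\le j\le w). \tag{9}
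$$

**Part two: the distribution.** Name four of the letters $0,1,2,3$; exponents on letters denote repetition. Put $\ell=M-3w-2$ and $L_0=M-w-1$. The three components are:

| Component | Sequence | Random words | Expected number per sample |
|---|---|---|---|
| 1 | $Y\,0^w\,1\,0^w\,Z\dashv$ | $Y\in\mathcal B^w,\ Z\in\mathcal B^\ell$ | $uA^\ell$ |
| 2 | $Y\,0^w\,2\,0^{w+g}\,Z\dashv$ | $Y\in\mathcal B^w,\ Z\in\mathcal B^{\ell-g}$ | $UA^{\ell-g}$ |
| 3 | $3^{L_0}\dashv$ | none | $C_3A^\ell$ |

The words $Y,Z$ are independent and uniform. We set $C_2=2A(w+2)+1$ and $C_3=\Sigma+C_2+2$. Let $q_M$ mix the components in proportion to the last column, and let $C_1A^M$ be the total of that column.

Fix $M_0\ge3w+g+1$ bounding all lengths under $p_0$, and take $M$ large enough that $L_0>M_0$. Call positions $i\le M_0$ the *head* and later positions the *body*. Only sequences drawn from $q_M$ have a body.

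Let $L\ge L_0$. In components 1 and 2, a context omits at most the first $w$ letters of the sequence. Every interior context therefore contains the marker $0^w10^w$ or $0^w20^w$. Two such contexts from different positions cannot coincide: their markers are offset by at most $w$, so the central letter of one meets a zero of the other. Neither can equal $3^{L_0}$.

It follows that every body context determines its position and component. Its next symbol is either uniform on $\mathcal B$ or deterministic, regardless of the omitted letters. In particular, $p$ is Markov of lag $L$. Hence

$$
\mathcal C_L(\mathbf Y)=\log\frac{p(\mathbf Y)}{m_L(\mathbf Y)}
$$

is the sum of the costs (3) over contexts.

**Part three: lags $L\ge L_0$.** For $L\ge M-1$, contexts correspond exactly to prefixes, so $m_L=m_{M-1}$. It suffices to consider $L=L_0+j$ with $0\le j\le w$.

The head has a bounded number of contexts. By Lemma 3 and (3), their total cost is $O_P(\log N)=o_P(A^\ell)$. The body of component 3 has at most $M$ contexts and costs $O_P(M^2)$.

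The number of draws from $q_M$ in each sample is $\operatorname{Binomial}(N,\epsilon)$. This law is within $\epsilon$ of $\operatorname{Poisson}(N\epsilon)$ in total variation [3]. Since $\epsilon\to0$, we may use Poisson numbers when studying the body.

Consider a body position of component 1 preceded by $\ell+i$ random letters. Its context retains $\ell+(i\wedge j)$ of them. There are thus $A^{\ell+(i\wedge j)}$ possible contexts at this position. In one sample, they have independent Poisson counts with mean $uA^{-(i\wedge j)}$. The next symbol is a uniform letter for $i<w$, and the stop symbol for $i=w$.

Summing over positions, the expected body cost of component 1 is $A^\ell\{F_j(u)+o(1)\}$. The same calculation for component 2 gives $A^{\ell-g}\{F_j(U)+o(1)\}$. Pooling the samples doubles $u$ and $U$.

By Lemma 3 and (3), each of these context costs has second moment $O(M^2)$. At a given position they are independent and number at most $A^M$. Adding standard deviations over positions, the total has standard deviation $O(M^2A^{M/2})=o(A^\ell)$. Chebyshev's inequality and (9) now give

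$$
\mathcal C_{L_0}(\mathbf X)+\mathcal C_{L_0}(\mathbf X')=(\Sigma+o_P(1))A^\ell,\qquad
\inf_{L\ge L_0}\mathcal C_L(\mathbf X,\mathbf X')\ge(\Sigma+2-o_P(1))A^\ell. \tag{10}
$$

**Part four: lags $L<L_0$.** All likelihoods in this part refer to the pooled data. At lag $L_0$, components 1 and 2 have at most $2(w+2)A^\ell$ body contexts. Each term $\gamma$ in (3) has mean at most $A$ and bounded second moment. The corresponding terms total $O_P(1)$ in the head and vanish in the body of component 3. The same variance calculation therefore gives, w.h.p.,

$$
\log(\hat m_{L_0}/p)\le C_2A^\ell .
$$

Let $H$ be the pooled number of copies of component 3. W.h.p., $H\ge C_3A^\ell$. At lag $L_0$, the context $\emptyset3^{L_0-1}$ is followed $H$ times by $3$, and the context $3^{L_0}$ is followed $H$ times by $\dashv$. Neither has any other occurrence. At lag $L_0-1$ these contexts merge. By (2), for every $L<L_0$,

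$$
m_L\le\hat m_{L_0-1}\le4^{-H}\hat m_{L_0}.
$$

Hence, w.h.p., $\inf_{L<L_0}\mathcal C_L(\mathbf X,\mathbf X')\ge(C_3-C_2)A^\ell=(\Sigma+2)A^\ell$.

**Conclusion.** Use $m\ge\pi(L_0)m_{L_0}$ for each separate sample, and $m\le\sup_Lm_L$ for the pooled sample. Part four and (10) give

$$
\log\mathrm{BF}\ge(2-o_P(1))A^\ell-2\lambda(L_0).
$$

Also, (10) gives $\log\mathrm{BF}_{L_0}\ge(2-o_P(1))A^\ell$. Since $\lambda(L_0)=o(A^\ell)$, the result holds with $c_1=A^{-3w-2}$. □

### D.2 The threshold and the exponent

**Theorem 12.** *Assume Conditions 1 and 2, and $\lambda(L)=o(A^L)$. Let $G:\{1,2,\dots\}\to(0,1]$ be nonincreasing.*

1. *If (1) holds, then $\mathrm{BF}$ and $\mathrm{BF}_{\max}$ are null consistent at every $p\in\mathcal P(G)$.*
2. *If (1) fails, there are $p\in\mathcal P(G)$ and $N_j\to\infty$ such that, under the null, both tend to infinity in probability along $N_j$.*
3. *If $G(M)=e^{-tM}$ with $t>0$, these can be chosen so that both logarithms are at least $cN_j^{s(t)}$ w.h.p., where $c>0$ depends only on $A$.*

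*Proof.* The first claim is Corollary 8.

Suppose (1) fails. Restrict $M$ to a subsequence on which $\log(1/G(M))=o(A^M)$, and put

$$
N=\left\lceil\frac{2C_1A^M}{G(M)\wedge M^{-1}}\right\rceil .
$$

These pairs satisfy the assumptions of Proposition 11, and $\epsilon\le(G(M)\wedge M^{-1})/2$.

Given the finitely supported $p_{j-1}$, choose $M_j>M_{j-1}$ from the subsequence. Take it large enough that $\epsilon_j$ meets the requirement (6) from the preceding stage, and that Proposition 11 succeeds under $p_j$ with probability at least $1-1/j$. Let $p$ be the limit from Lemma 10.

For $M\ge1$, let $j$ be the first index with $M_j>M$. Then

$$
p(|X|>M)\le2\epsilon_j\le G(M_j)\le G(M),
$$

so $p\in\mathcal P(G)$. At sample size $N_j$, both log Bayes factors are at least $c_1A^{M_j}$ with probability at least $1-5/j$. This proves the second claim.

If $G(M)=e^{-tM}$, then eventually $N_j\le3C_1(Ae^t)^{M_j}$. Thus $N_j^{s(t)}\le\max(1,3C_1)A^{M_j}$, which proves the third. □

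## E Tandem repeats

**Theorem 13.** *Assume Condition 1 and $A\ge3$. There are a distribution $p$, with $\mathbb E_pe^{t|X|}<\infty$ for all $t$, and sample sizes $N_j\to\infty$ along which $\mathrm{BF}\to\infty$ in probability under the null.*

*Proof.* **Part one: a scale suited to the prior.** Put $\Lambda(L)=-\log\sum_{L'>L}\pi(L')$. We claim that infinitely many integers $\tau$ satisfy

$$
\tau^2\lambda(\tau)\le\tau^8+\Lambda(\tau^3). \tag{11}
$$

Otherwise, for all large $\tau$, we have $\lambda(\tau)>\tau^6$ and $\Lambda(\tau^3)<\tau^2\lambda(\tau)$. The first inequality gives $\sum_{L>\tau^3}\pi(L)^{1/2}\le1$ for large $\tau$, so

$$
e^{-\Lambda(\tau^3)}\le\max_{L>\tau^3}\pi(L)^{1/2}.
$$

There is then a $\tau'>\tau^3$ with $\lambda(\tau')<2\tau^2\lambda(\tau)$. In particular, $\lambda(\tau')/\tau'^2\le\lambda(\tau)/\tau^2$. Iterating produces an unbounded sequence on which $\lambda(\tau)/\tau^2$ is bounded, contradicting $\lambda(\tau)>\tau^6$.

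**Part two: one stage.** Fix a distribution $p_0$ with lengths at most $M_0$. Let $\tau\to\infty$ through the values satisfying (11), and set

$$
L_1=\tau^3,\qquad J=10L_1,\qquad n=\tau^5,\qquad R=\tau^2+\lceil\lambda(\tau)/\tau^4\rceil .
$$

Let $q$ be the law of $0^J(Y0^J)^R\dashv$. The tag $Y$ is drawn once per sequence, uniformly from $\{1,2\}^\tau$. These sequences have a common length $M=O(RL_1)$. Put $N=\lceil ne^{\tau M}\rceil$ and $\epsilon=n/N$, and draw both samples from $(1-\epsilon)p_0+\epsilon q$.

Each sample contains $n(1+o_P(1))$ draws from $q$. Since $n^2/2^\tau\to0$, all their tags are distinct w.h.p. We work on this event.

Define the head and body using $M_0$, as before. For $L\ge M_0$, the head contributes a factor $\mathcal H$ to $\hat m_L$ that does not depend on $L$. By (2),

$$
\mathcal H(\mathbf X,\mathbf X')\le\mathcal H(\mathbf X)\mathcal H(\mathbf X'). \tag{12}
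$$

Consider a dataset with $d$ distinct tagged sequences, and a lag $\tau\le L\le L_1$. In each such sequence, the context $0^L$ is followed by zero $(R+1)(J-L)$ times, by the start of a tag $R$ times, and by the stop symbol once. Given that a tag starts, the fitted probabilities of its letters multiply to $1/d$. All remaining body transitions are deterministic.

Writing $\phi(z)=(z+1)\log(z+1)-z\log z$, we obtain

$$
\log\hat m_L=\log\mathcal H-d\,b_L-Rd\log d,\qquad b_L=(R+1)\phi(J-L)+\phi(R). \tag{13}
$$

Since $0\le\phi'(z)\le1/z$ and $\phi(z)\le1+\log(1+z)$,

$$
0\le b_\tau-b_{L_1}\le(R+1)/9,\qquad b_\tau=O(R\log\tau). \tag{14}
$$

At lag $\tau$, w.h.p. each sample has $O(n\tau)$ body contexts, each with count $O(nM)$. It has a bounded number of head contexts. Lemma 3 therefore gives, for each sample,

$$
\log m\ge\log\hat m_\tau-\lambda(\tau)-O\big(n\tau\log(nM)+\log N\big)=\log\hat m_\tau-o(nR). \tag{15}
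$$

The last step uses $\lambda(\tau)\le nR/\tau$, $R\ge\tau^2$ and $\log N=O(R\tau^4)$.

**Part three: the pooled likelihood.** For $L\le L_1$, we have $m_L\le\hat m_{L_1}$. Equations (12)–(15) give

$$
\log\frac{m(\mathbf X)m(\mathbf X')}{\sum_{L\le L_1}\pi(L)m_L(\mathbf X,\mathbf X')}
\ge\Big(2\log2-\frac29-o_P(1)\Big)nR .
$$

This exceeds $nR$ w.h.p.

For $L>L_1$, consider the positions following the prefixes $0^JY0^i$, where $0\le i\le L_1-\tau$. Their contexts determine both $Y$ and $i$. W.h.p. the pooled data therefore have at least $nL_1$ distinct body contexts, simultaneously for all such lags. By Lemma 3, each contributes a factor at most $2^{-c}$ to $m_L$. Hence

$$
\sum_{L>L_1}\pi(L)m_L(\mathbf X,\mathbf X')\le\mathcal H(\mathbf X,\mathbf X')\exp\{-c\tau^8-\Lambda(\tau^3)\}.
$$

Using (12)–(15) again, w.h.p.,

$$
\log\frac{m(\mathbf X)m(\mathbf X')}{\sum_{L>L_1}\pi(L)m_L(\mathbf X,\mathbf X')}
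\ge c\tau^8+\Lambda(\tau^3)-O(nR\log\tau).
$$

Now $nR=O(\tau^7+\tau\lambda(\tau))$, so (11) implies $nR\log\tau=o(\tau^8+\Lambda(\tau^3))$. This second bound also eventually exceeds $nR$. Adding the two parts of the denominator gives $\log\mathrm{BF}\ge nR-\log2$ w.h.p.

**Part four: iteration.** Apply Lemma 10. At stage $j$, choose $\tau_j>M_{j-1}$ large enough to meet (6) and to make the preceding bound hold with probability at least $1-1/j$. Under the limit $p$, $\mathrm{BF}\to\infty$ in probability along $N_j$. Finally, $\epsilon_j\le e^{-\tau_jM_j}$, so for every $t>0$,

$$
\mathbb E_pe^{t|X|}\le e^t+\sum_je^{(t-\tau_j)M_j}<\infty. \qquad\square
$$

## F Independent nucleotides

**Theorem 14.** *Assume Condition 2. Let $p$ generate independent symbols, with stopping probability $\eta$ and probability $\beta=(1-\eta)/A$ for each letter. Put $s=\log A/\log(1/\beta)$. There is an $\eta_0>0$, depending only on $A$, such that for every $0<\eta<\eta_0$, under the null,*

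$$
P(\log\mathrm{BF}_{\max}\ge cN^s)\to1\ \text{ for some }c>0,\qquad\log\mathrm{BF}_{\max}=O_P(N^s).
$$

*Proof.* Since $p(|X|>M)=(1-\eta)^M$, Corollary 9 gives the upper bound. We prove the lower bound, taking $\eta\le1/2$ throughout.

**Part one: choosing the lag.** Let $v$ be the distribution of one symbol, and define

$$
f_\eta(x)=r_v(2x)-2r_v(x)=\mathbb E\log\frac{D(n)D(n')}{D(n+n')},
$$

where all $n_b,n'_b$ are independent $\operatorname{Poisson}(xv_b)$. The Poisson series converges uniformly on compact sets, so $f_\eta(x)$ is jointly continuous, including at $\eta=0$.

By Lemma 5, $f_0(x)=\kappa x^2+O(x^3)$. Hence there are $x_0,c_2>0$ such that, for all small $\eta$,

$$
f_\eta(x)\ge c_2\quad\text{for }x\in[x_0/(4A),x_0]. \tag{16}
$$

The same lemma gives $|f_\eta(x)|\le C\sqrt x$, uniformly in $\eta$.

For large $N$, choose $L$ so that $x:=N\beta^L/\eta$ lies in $(\beta x_0,x_0]$. Then $x\ge x_0/(2A)$, and $A^L$ is of order $N^s$.

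**Part two: repeats within a sequence.** Modify the counts by retaining only the first occurrence of each context in each sequence. Let $\Phi$ be $\log\mathrm{BF}_L$ computed from the modified counts.

Two distinct windows of $L$ independent uniform letters agree with probability $A^{-L}$, even if they overlap. The expected number of transitions discarded from one sequence is therefore at most

$$
\sum_{j\ge1}j(1-\eta)^{L+j}A^{-L}\le\beta^L/\eta^2. \tag{17}
$$

For fixed $\eta$, only $O_P(1)$ transitions are discarded from the two samples. Each changes the log Bayes factor by at most $C\log(2+T)$, where $T=O_P(N)$ is the total length. Thus

$$
\log\mathrm{BF}_L=\Phi+O_P(\log N). \tag{18}
$$

**Part three: the mean.** Let $\tilde\Phi$ be the same statistic with independent $\operatorname{Poisson}(N)$ sample sizes. Let $P_k$ be the probability that context $k$ occurs in a sequence. The symbol after its first occurrence has law $v$. Poisson thinning gives

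$$
\mathbb E\tilde\Phi=\sum_kf_\eta(NP_k).
$$

Each interior context occurs $\beta^L/\eta$ times per sequence on average. Hence $NP_k\le x$, and by (17),

$$
\sum_{k\text{ interior}}(x-NP_k)\le N\beta^L/\eta^2=O(1).
$$

All but $O(1)$ interior contexts therefore have $NP_k\in[x/2,x]$. By (16), the interior contexts contribute at least $c_2A^L-O(1)$.

For $1\le i\le L$, there are $A^{L-i}$ start contexts with $L-i$ letters. Each has $NP_k=\eta x\beta^{-i}\le\eta x_0(2A)^i$. The absolute value of their total contribution is at most

$$
CA^L\sqrt{\eta x_0}\sum_{i\ge1}(2/A)^{i/2}\le C'\sqrt\eta\,A^L,
$$

where $C'$ does not depend on $\eta$. For small enough $\eta$ and all large $N$, we conclude that $\mathbb E\tilde\Phi\ge c_2A^L/2$.

**Part four: fluctuations.** In a dataset of $d$ sequences, every modified context count is at most $d$. Adding a sequence $y$ to either sample therefore changes the statistic by at most $C|y|\log(2+d)$. Coupling the fixed and Poisson samples as initial segments of two infinite samples gives

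$$
\mathbb E\Phi-\mathbb E\tilde\Phi=O(\sqrt N\log N).
$$

The Efron–Stein inequality [6, Theorem 3.1] states that $\operatorname{Var}\Phi\le\frac12\sum_i\mathbb E(\Phi-\Phi^{(i)})^2$, where $\Phi^{(i)}$ is obtained by resampling the $i$th sequence independently. It gives $\operatorname{Var}\Phi=O(N\log^2N)$.

Since $1/\beta\le2A<A^2$, we have $s>1/2$. Both the error in the mean and the standard deviation are thus $o(A^L)$. By Chebyshev's inequality and (18), w.h.p.,

$$
\log\mathrm{BF}_{\max}\ge\log\mathrm{BF}_L\ge c_2A^L/4\ge cN^s. \qquad\square
$$
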